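# Nonnegative encoding of place cells with a weak, broad surround yields exact grids

Claude

*Autonomous unpublished manuscript*

## Abstract

Pattern formation theory attributes the hexagonal firing of grid cells to the nonnegativity of firing rates. The supporting calculation replaces nonnegativity with an infinitesimal cubic penalty. Here we solve the position encoding problem under the *hard* constraint, for difference-of-Gaussians place cells with a weak, broad surround. Let $s$ be the ratio of center to surround variance, and let $\alpha$ be the weight of the surround. Optimal maps are constant unless $s<\alpha<2$. We prove that for $s/c_0\le\alpha\le c_0$, with $c_0$ a small non-explicit constant, the optimum among nonnegative planar maps of all periods is an exact hexagonal lattice of compactly supported fields. It is unique up to gain and rigid motion. Under the same hypothesis, the optimum is a hexagonal close packing with relaxed layer spacing in three dimensions, the $D_4$ lattice in four, and the $E_8$ lattice in eight. The balanced case $\alpha=1$ is not covered.

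## 1 Introduction

Does nonnegativity force an optimal code for position to be hexagonal? Dordek et al. [1] found hexagonal grids by applying nonnegative PCA to center-surround place cells. Sorscher, Mel, Ganguli and Ocko [2] identified the same objective inside networks trained to navigate, and explained the hexagons by pattern formation. Without constraints, the optimal maps occupy a ring in Fourier space, and a weak cubic penalty selects three waves on that ring.

That argument softens the constraint, truncates it at third order, and sends its strength to zero. It therefore does not locate the optimum over nonnegative maps. The dependence on place cell tuning has since been debated [3] and reviewed [4]. To our knowledge, this literature contains no proof of global optimality under the hard constraint. In three dimensions even the candidate is unclear. The cubic argument suggests a body-centered cubic pattern [5], while other grid cell models suggest face-centered cubic or hexagonal close packings [6, 7].

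Rigorous crystallization results concern other energies. They include sticky disks [8], particles with narrow potential wells [9, 10], and recently planar Coulomb systems and liquid drops [11, 12]. In the encoding problem no particles are given, and neither their masses nor their density is prescribed.

Here we determine the exact global optimum under the hard constraint, for weak, broad surrounds in dimensions 2, 3, 4 and 8. We show that a nonnegative map can be cut into firing fields whose preferred shape is close to the extremal of Nash's inequality [13]. We then control the shapes, heights and positions of all the fields in one inequality. The tools we borrow are concentration-compactness [14], the Bianchi–Egnell approach to stability [15], IMS localization [16], and Theil's idea of charging long-range interactions to nearest-neighbor strain [9], which [10] combines with kissing-number geometry.

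## 2 Optimally encoding position yields an exact crystal

Let $G_t$ be the Gaussian density of covariance $tI$ on $\mathbb R^d$. Taking the surround width as the unit of length, the place cell tuning curve is

$$p=G_s-\alpha G_1,\qquad 0<s<1,\quad \alpha>0 .$$

Uniformly distributed place cells have correlation kernel $\Sigma=p*p$. A *map* is a nonzero, nonnegative, locally square integrable function that is periodic under some full-rank lattice. The single-cell objective of [2] is

$$\mathcal L(g)=\frac{\int g\,(\Sigma*g)}{\int g^2},\tag{1}$$

with integrals over a period cell.

The Fourier transform of $p$ is $e^{-s|k|^2/2}-\alpha e^{-|k|^2/2}$. If $\alpha\le s$ or $\alpha\ge2$, its modulus has a strict global maximum at $k=0$, so only constant maps are optimal. Patterns thus require $s<\alpha<2$.

**The crystals.** For $d=2,4,8$, let $X_b$ be the hexagonal, $D_4$ or $E_8$ lattice with nearest-neighbor distance $b$. For $d=3$, let $X_b$ be the hexagonal close packing (HCP), with bond length $b_1$ within layers and $b_2$ between layers. In each case $0\in X_b$. Every site has $\kappa$ neighbors, where $\kappa=6,12,24,240$ for $d=2,3,4,8$.

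The symmetry group $\Gamma$ of $X_b$ is transitive on sites and on the bonds of each type. The stabilizer $\Gamma_0$ of the origin is the full symmetry group of its neighbor shell, and it fixes no nonzero vector. For $z\in X_b$ choose $\gamma_z\in\Gamma$ with $\gamma_z0=z$. Put

$$r=2\sqrt{\log(1/\alpha)}.$$

For an isometry $\gamma x=Rx+z$, write $\varphi_\gamma(x)=\varphi(R^{-1}(x-rz))$.

**Theorem 1.** *Let $d\in\{2,3,4,8\}$. There are $c_0,C>0$, depending only on $d$, with the following property. If*

$$s/c_0\le\alpha\le c_0,\tag{2}$$

*then there are bond lengths $b$ within $C/r$ of $1$, and a $\Gamma_0$-invariant $\varphi\ge0$ supported in a ball of radius $C(s/\alpha)^{1/(d+2)}$, such that the map*

$$g_*=\sum_{z\in X_b}\varphi_{\gamma_z}\tag{3}$$

*satisfies $\mathcal L(g)\le\mathcal L(g_*)$ for every map $g$, whatever its period lattice. Equality holds exactly when $g$ is a positive multiple of a rigidly moved copy of $g_*$.*

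Periodizing compactly supported functions with growing periods extends the inequality to all nonzero nonnegative $g\in L^2(\mathbb R^d)$. So no window of a quasi-periodic or amorphous pattern does better than $g_*$.

On a logarithmic scale, (2) omits only a bounded interval at each end of $s<\alpha<2$. The grid spacing is $r+O(1)$. The ring calculation would give the planar spacing $4\pi/(\sqrt3k_*)$, where $k_*^2=2\log(\alpha/s)/(1-s)$. The ratio of these spacings is unbounded on (2), so the weak-penalty prediction cannot be extrapolated to the hard constraint.

## 3 Interactions between firing fields determine the optimal map

Constants $c,C>0$ depend only on $d$. The symbol $o(1)$ refers to the limit $\max(\alpha,s/\alpha)\to0$, and all statements assume that $c_0$ is small enough. We write $B_t$ for the closed ball of radius $t$ about $0$.

Set $Z=2\alpha G_{1+s}(0)$ and $\ell=(s/Z)^{1/(d+2)}=o(1)$. Then

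$$K:=-\Sigma/Z=V-J,\qquad J=G_{2s}/Z,\qquad V(x)=e^{-|x|^2/(2+2s)}-\beta e^{-|x|^2/4},$$

where $\beta=\frac\alpha2\left(\frac{1+s}2\right)^{d/2}$. For $|x|\ge1$, the kernel $J$ and its first two derivatives are at most $s^3e^{-|x|^2}$. Since $e^{-r^2/4}=\alpha$ and $sr^2=o(1)$, we obtain

$$\begin{aligned}K(x)&\ge\tfrac13e^{-|x|^2/2}&&(1\le|x|\le r),\\ K(x)&\ge-C\alpha^2e^{-|x|/r}&&(|x|\ge1),\\ K(x)&<0&&(|x|\ge r+1).\end{aligned}\tag{4}$$

Thus activity repels at intermediate distances and attracts weakly beyond them. Define

$$\mathcal Q(f)=Z^{-1}\int f^2+\langle f,K*f\rangle,\qquad \|f\|^2=\ell^d\int f^2 .$$

Maximizing $\mathcal L$ is the same as minimizing $\mathcal Q(g)/\|g\|^2$.

For periodic objects, the first variable of an integral or sum runs over a period cell, and the others run over all of space. Passing to a sublattice, we may assume that all nonzero periods are longer than $10r$.

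### 3.1 Single-field stability

We first choose the best map of the form (3), over $b$ with components in $[0.99,1.01]$ and $\Gamma_0$-invariant $\varphi\ge0$ supported in $B_{20}$. A best map exists: on the unit ball of $L^2(B_{20})$, the numerator of (1) per site is weakly continuous, jointly with $b$, and has positive supremum.

Fix this choice, normalize $\int\varphi=1$, and write $X=X_b$. Put

$$\lambda=\frac{\mathcal Q(g_*)}{\|g_*\|^2},\qquad \mathcal E(f)=\mathcal Q(f)-\lambda\|f\|^2,\qquad u=K*(g_*-\varphi),\qquad \rho_*=\int u\varphi .$$

We must show that $\mathcal E(g)\ge0$ for every map.

Appendix A defines a fixed constant $L$. A *center* of a compactly supported $f\ge0$ is a minimizer of

$$x\mapsto\int f(y)\min(|y-x|^2,L^2\ell^2)\,dy .$$

It lies within $L\ell$ of the support.

**Proposition 2** (App. A). *The function $\varphi$ is supported in $B_{C\ell}$, and $|u|\le C\alpha^{1.95}$ on $B_{20}$. Also $b=1+O(1/r)$ and $\rho_*=-(\kappa+o(1))\omega$, where $\omega=\alpha^{2+o(1)}$.*

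*Let $0\le f\in L^2$ have mass $a>0$, center $0$, and support of diameter at most $16$. With $w=f-a\varphi$,*

$$\mathcal E(f)\ge-\rho_*a^2-2a\int uw+c\,\mathcal S,\qquad \mathcal S:=\|w\|^2+\|w\|_1^2+a\int_{|x|\ge1/2}f .\tag{5}$$

Since $\alpha^{3.9}=o(\omega)$, Young's inequality also gives

$$\mathcal E(f)\ge c\,\mathcal S.\tag{6}$$

By Euclidean invariance, both estimates hold about any center and with any orientation of $\varphi$.

### 3.2 A nonnegative map can be cut into fields

**Proposition 3** (App. B). *For every map $g$ there is a periodic family $\chi_\nu\ge0$ with $\sum\chi_\nu^2=1$. The supports have diameter at most $16$, and at most $C$ of them meet any unit ball. Give each nonzero piece $g_\nu=\chi_\nu g$ a center $x_\nu$ and any orientation, periodically, and let $\mathcal S_\nu$ be as in (5). Then*

$$\mathcal E(g)\ge\sum_\nu\big[\mathcal E(g_\nu)-o(1)\mathcal S_\nu\big]+\alpha\,\mathcal O+\iint_{|x-y|>60}K(x-y)g(x)g(y),\tag{7}$$

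*uniformly in $g$, where $\mathcal O=\sum_{\nu\ne\nu'}\iint_{|x-y|\le60}g_\nu(x)g_{\nu'}(y)$.*

### 3.3 Separated fields favor crystalline order

A pair of fields at distance about $r$ gains energy of order $\alpha^2$, which favors the largest possible number of neighbors. In three dimensions every close-packed stacking achieves this number. The stackings first differ at distance $\sqrt{8/3}\,r$, where HCP gains about $\alpha^{11/3}$.

In the next statement, $\mathcal D$ measures strain, missing neighbors and unequal heights, while $\mathcal F$ measures stacking faults.

**Proposition 4** (App. C). *There is $\eta\in(0,10^{-3})$, depending only on $d$, with the following property. Let $\{y_i\}$ be a nonempty periodic set with distances $d_{ij}\ge1-\eta$ for $i\neq j$, and with periodic weights $a_i>0$. There are isometries $\gamma_i$ with $\gamma_i0=y_i$, and numbers $\mathcal D,\mathcal F\ge0$, such that, writing*

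$$\varphi_i=\varphi_{\gamma_i},\qquad v_i=\sum_{j\ne i}a_jK*\varphi_j-a_iu_{\gamma_i},$$

*we have*

$$\sum_{i\ne j}a_ia_j\langle\varphi_i,K*\varphi_j\rangle\ge\rho_*\sum_ia_i^2+c\,\omega\mathcal D+c\,\alpha^{3.7}\mathcal F,\tag{8}$$

$$\sum_i\sup_{B(ry_i,20)}|v_i|^2\le C\alpha^{3.9}(\mathcal D+\mathcal F),\tag{9}$$

$$\sum_{i,j}e^{-d_{ij}/4}(a_i-a_j)^2\le C\mathcal D.\tag{10}$$

*If $\mathcal D=\mathcal F=0$, then $\sum a_i\varphi_i$ is a multiple of a rigidly moved copy of $g_*$.*

### 3.4 Proof of Theorem 1

Cut $g$ as in Proposition 3, and put $m_\nu=\int\chi_\nu^2g$. Go through the nonzero pieces in a period cell in decreasing order of $m_\nu$. Select a piece, together with its periodic copies, unless its center is closer than $(1-\eta)r$ to an already selected center. In that case call it a *child* of one such selected piece.

Index the selected pieces by $i,j$. Apply Proposition 4 with $y_i=x_i/r$ and $a_i=\int g_i$, and use the resulting orientations in (7).

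**Selected pieces.** Write $g_i=a_i\varphi_i+w_i$. By (5) and (8),

$$\begin{aligned}\sum_i\mathcal E(g_i)+\sum_{i\ne j}\langle g_i,K*g_j\rangle\ge{}& c\Big(\sum_i\mathcal S_i+\omega\mathcal D+\alpha^{3.7}\mathcal F\Big)\\&+2\sum_i\int w_iv_i+\sum_{i\ne j}\langle w_i,K*w_j\rangle .\end{aligned}\tag{11}$$

By separation, the last sum is at least $-o(1)\sum\|w_i\|_1^2$. Young's inequality and (9) absorb the sum before it. So we may delete the second line after decreasing $c$.

**Children.** Let $\bar g=\sum_ig_i$ and $h=g-\bar g$. The selected pieces have disjoint supports, so

$$0\le h\le\sum_{\text{children}}\chi_\nu^2g\le2h .$$

Let $h_i$ be the sum of $m_\nu$ over the children of $i$. The order of selection gives $h_i\le Cr^da_i$. Put $\mathcal H=\sum a_ih_i$. Splitting pairs of points by their distance gives

$$\mathcal H\le\mathcal O+2\iint_{60<|x-y|\le(1-\eta)r+40}h(x)\bar g(y).$$

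On this range of distances, (4) gives $K\ge\alpha^{2-3\eta}$. Using (4) also for the negative part of $K$,

$$\begin{aligned}&\iint_{|x-y|>60}K(x-y)\,[g(x)g(y)-\bar g(x)\bar g(y)]\\&\qquad\ge\alpha^{2-3\eta}(\mathcal H-\mathcal O)-C\alpha^2r^d\sum_{i,j}e^{-d_{ij}}h_ia_j .\end{aligned}\tag{12}$$

Now $h_ia_j\le h_ia_i+\alpha^{-\eta}h_i^2+\alpha^\eta(a_i-a_j)^2$. By (10), the last term of (12) has magnitude at most

$$Cr^{2d}\alpha^{2-\eta}\mathcal H+Cr^d\alpha^{2+\eta}\mathcal D=o(\alpha^{2-3\eta})\mathcal H+o(\omega)\mathcal D .$$

**Conclusion.** Insert (11) and (12) in (7), and use (6) for the children. The term $\alpha\mathcal O$ pays for $\alpha^{2-3\eta}\mathcal O$, and we obtain

$$\mathcal E(g)\ge c\Big(\sum_\nu\mathcal S_\nu+\omega\mathcal H+\omega\mathcal D+\alpha^{3.7}\mathcal F\Big)\ge0 .\tag{13}$$

If $\mathcal E(g)=0$, then there are no children, $g_i=a_i\varphi_i$, and $\mathcal D=\mathcal F=0$. Proposition 4 identifies $g$ as a multiple of a copy of $g_*$. The converse follows from the invariance of $\mathcal L$. ∎

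## 4 Multiple cells share a single grid scale

The population objective of [2] is $\operatorname{Tr}G^T\Sigma G$, over orthonormal maps $g^1,\dots,g^n$. In our regime, the hard constraint produces no hierarchy of scales in populations of moderate size.

**Corollary 5.** *Let $d\in\{2,3,4,8\}$, assume (2), and take a periodic environment on which a copy of $g_*$ is periodic. If $n\le c(r/\ell)^d$, then every cell of every optimal nonnegative orthonormal population is a multiple of a rigidly moved copy of $g_*$.*

*Proof.* The objective equals $\sum_m\mathcal L(g^m)\le n\mathcal L(g_*)$. Translate $g_*$ by $n$ points of $B_{r/4}$ whose mutual distances exceed the diameter of $\operatorname{supp}\varphi$. The translates have disjoint supports, so after normalization they attain the bound. Hence every cell of an optimal population is an equality case of Theorem 1. ∎

## 5 Discussion

For weak, broad surrounds, nonnegativity does force hexagonal firing in the plane. The mechanism differs from resonance on a ring: the constraint localizes activity into fields, and the attractive tail of the place cell correlation binds those fields together. In three dimensions the result is HCP, which is not a lattice.

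Inequality (13) also applies to environments that do not fit the crystal. For fixed $s$ and $\alpha$, truncating $g_*$ to a periodic box of side $M$ loses $O(1/M)$ in $\mathcal L$. So for an optimal map on that box, each defect term in (13) is $O(1/M)\|g\|^2$.

The constant $c_0$ comes from compactness arguments and is not explicit. The theorem does not cover balanced tuning ($\alpha=1$) or the width ratio of two used in the simulations of [2]. It describes global optima and says nothing about whether learning reaches them. The cases $d=3,4$ use computer-assisted packing theorems [17, 18], which the planar case does not need.

## A Single firing fields

This appendix proves Proposition 2.

### A.1 Preliminaries

**Distant fields.** Let $\psi$ be supported in $B_{20}$ with $\|\psi\|_1\le1$, and let $t=|\gamma0|\ge0.99$. On $B_{20}$, the functions $V*\psi_\gamma$ and $K*\psi_\gamma$, and their first two derivatives in $\gamma$, are bounded by

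$$\varepsilon(t)=\alpha^{(1-o(1))\min(2t^2,\,1+t^2)} .$$

Indeed, differentiating the Gaussians and shifting their arguments by $O(1)$ costs a factor $e^{Crt}=\alpha^{-o(1)t}$. In particular,

$$e^{9t}\varepsilon(t)\le\begin{cases}\alpha^{1.95},&t\ge0.99,\\ \alpha^{2.95},&t\ge1.4,\\ \alpha^{3.9},&t\ge1.72.\end{cases}\tag{14}$$

This gives $|u|\le C\alpha^{1.95}$ on $B_{20}$, for every trial map in Section 3.1.

**Rescaling.** Put $\tilde f(x)=\ell^df(\ell x)$ and $\tau=s/\ell^2=Z\ell^d=o(1)$. Then $\|f\|=\|\tilde f\|_2$, mass is preserved, and

$$\mathcal Q(f)=\mathcal T(\tilde f)+\langle\tilde f,V(\ell\,\cdot)*\tilde f\rangle,\qquad \mathcal T(F)=\langle F,TF\rangle,\qquad TF=\frac{F-G_{2\tau}*F}{\tau}.$$

The symbol $(1-e^{-\tau|k|^2})/\tau$ increases to $|k|^2$ as $\tau\downarrow0$. Hence, for $t\ge\tau$,

$$\|F\|_2^2\le t\,\mathcal T(F)+\|F\|_1\|G_{2t}*F\|_\infty,\qquad \|F-G_{2t}*F\|_2^2\le t\,\mathcal T(F).\tag{15}$$

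So sequences with bounded $\mathcal T$ and $L^2$ norm are precompact in $L^2_{\rm loc}$, and their limits satisfy $\|\nabla F_\infty\|_2^2\le\liminf\mathcal T(F)$. For such sequences, convergence in $L^1$ implies convergence in $L^2$.

**The limiting field.** Carlen and Loss [13] determined the extremals of Nash's inequality $\|F\|_2^{2+4/d}\le C\|\nabla F\|_2^2\|F\|_1^{4/d}$. They are the translates, dilates and multiples of $(\psi(|x|)-\psi(1))1_{|x|\le1}$, where $\psi$ is the first nonconstant radial Neumann eigenfunction of the unit ball. Optimizing over dilations, it follows that

$$\lambda_0=\min_F\frac{\|\nabla F\|_2^2+\|F\|_1^2}{\|F\|_2^2}$$

has exactly one nonnegative minimizer $\Phi$ of mass one, up to translation. We take $\Phi$ radial. It is decreasing and supported on a ball $B_*$. There it satisfies $-\Delta\Phi+1=\lambda_0\Phi$, so $\lambda_0$ is the first nonzero radial Neumann eigenvalue of $B_*$. Let $L$ be twice the radius of $B_*$.

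We will use the following strict inequality:

$$0\ne v\in H_0^1(B_*),\quad \int v=0,\quad\int yv=0\quad\Longrightarrow\quad\|\nabla v\|_2^2>\lambda_0\|v\|_2^2.\tag{16}$$

To prove it, expand $v$ in spherical harmonics. The radial part has mean zero, so its Rayleigh quotient is at least $\lambda_0$. Equality is impossible, because the Neumann eigenfunction does not vanish on the boundary.

In degree one, the functions $\partial_j\Phi$ are Dirichlet eigenfunctions with eigenvalue $\lambda_0$. Their radial factor has one sign, so they are the lowest such eigenfunctions. Since $\int y_j\partial_j\Phi=-1$, the condition $\int yv=0$ excludes equality. Higher degrees have strictly larger eigenvalues.

### A.2 Shape and stability

**Lemma A.1.** *Let $\mathcal C$ be the class of nonnegative $L^2$ functions with support of diameter at most $40$. Suppose that, along a sequence of parameters, $f\in\mathcal C$ has mass one and*

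$$\mathcal Q(f)\le(\lambda_0+o(1))\|f\|^2+o(1).$$

*Then $\mathcal Q(f)/\|f\|^2\to\lambda_0$, and translates of $\tilde f$ converge to $\Phi$ in $L^1\cap L^2$.*

*Proof.* We pass to subsequences freely. Let $\lambda'=\lim\inf_{\mathcal C}\mathcal Q/\|\cdot\|^2$ be the limit of the infima. Testing with $\Phi$ gives $\lambda'\le\lambda_0$.

Write $F=\tilde f$. Since $V\ge c$ on $B_{40}$, we have $\mathcal Q(f)\ge\mathcal T(F)+c$. Apply (15) with a small fixed $t$. It shows that $\|F\|_2$ is bounded above and below, that $\mathcal T(F)$ is bounded, and that $\|G_{2t}*F\|_\infty\ge c$. After translation, $F$ therefore converges weakly and almost everywhere to some nonzero $F_\infty\in L^1\cap H^1$.

Put $H=(F-F_\infty)_+$. By dominated convergence, $F-H\to F_\infty$ in $L^1\cap L^2$. Weak convergence and the inequality $\mathcal T(v_+)\le\mathcal T(v)$ give

$$\|F\|_2^2=\|F_\infty\|_2^2+\|H\|_2^2+o(1),\qquad \mathcal T(F)\ge\|\nabla F_\infty\|_2^2+\mathcal T(H)-o(1).$$

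Expand the potential term using $F=(F-H)+H$. Since $H$ is the rescaling of a member of $\mathcal C$, the terms involving only $H$ contribute at least $-o(1)$ to $\mathcal Q-\lambda'\|\cdot\|^2$. Thus

$$\mathcal Q(f)-\lambda'\|f\|^2\ge\|\nabla F_\infty\|_2^2+\|F_\infty\|_1^2-\lambda'\|F_\infty\|_2^2+c\|F_\infty\|_1\|H\|_1-o(1).$$

Applied to a sequence whose quotient tends to $\lambda'$, this gives $\lambda'=\lambda_0$. Applied to the given sequence, it shows that $F_\infty$ is a minimizer and that $\|H\|_1\to0$. Convergence in $L^2$ follows from (15). ∎

The optimality conditions for $\varphi$ are

$$\mu:=Z^{-1}\varphi+K*g_*-\lambda\ell^d\varphi\ge0\ \text{ on }B_{20},\qquad\mu\varphi=0.$$

Invariant variations suffice to derive them, because $\mu$ is $\Gamma_0$-invariant.

**Lemma A.2.** *We have $\lambda\to\lambda_0$ and $\tilde\varphi\to\Phi$ in $L^1\cap L^2$. For each fixed $\delta>0$, eventually $\tilde\varphi(x)=0$ and $\mu(\ell x)\ge c$ for all $x\in B_{20/\ell}$ with $\operatorname{dist}(x,B_*)\ge\delta$.*

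*Proof.* Testing with $\Phi$ gives $\lambda\le\lambda_0+o(1)$, so Lemma A.1 applies to $\varphi$. The translations tend to zero, because $\varphi$ is invariant and $\Gamma_0$ fixes no nonzero vector.

We have $\mu(\ell\,\cdot)=T\tilde\varphi+U-\lambda\tilde\varphi$, where $U=(V*\varphi+u)(\ell\,\cdot)\ge c_1>0$ on $B_{20/\ell}$. On that ball, therefore,

$$(1-\lambda\tau)\tilde\varphi=(G_{2\tau}*\tilde\varphi-\tau U)_+ .$$

So $\tilde\varphi$ is upper semicontinuous, and $(1-\lambda\tau)\tilde\varphi\le G_{2\tau}*\tilde\varphi$ everywhere. Iterating gives $\tilde\varphi\le C\,G_{2t}*\tilde\varphi$ for every multiple $t\le1$ of $\tau$. Hence $\tilde\varphi$ is bounded. Taking $t$ small and using the $L^1$ convergence, $\tilde\varphi\to0$ uniformly outside each neighborhood of $B_*$.

Suppose $\tilde\varphi(x)>0$ with $\operatorname{dist}(x,B_*)\ge3\delta$. Let $y$ maximize $\tilde\varphi(y)-\frac{c_1}{4d}|y-x|^2$ over $|y-x|\le2\delta$. Then $0<\tilde\varphi(y)=o(1)$ and $|y-x|=o(1)$. Comparison with the paraboloid gives

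$$T\tilde\varphi(y)\ge-c_1/2-C\tau^{-1}e^{-c\delta^2/\tau}.$$

Thus $0=\mu(\ell y)\ge c_1/2-o(1)$, a contradiction. At distance at least $4\delta$ from $B_*$ we now have $T\tilde\varphi=o(1)$, so $\mu(\ell\,\cdot)\ge c_1/2$ there. ∎

**Proof of (5).** Take $a=1$. Expanding the quadratic form gives

$$\mathcal E(f)=-\rho_*-2\int uw+\mathcal N,\qquad\mathcal N=2\int\mu f+\mathcal E(w).$$

Suppose that $\mathcal N<o(1)\mathcal S$ along a sequence. Since $\mathcal S\le C(1+\|f\|^2)$, Lemma A.1 applies to $f$.

The function $x\mapsto\int\Phi(y)\min(|y-x|^2,L^2)\,dy$ is radially nondecreasing, with a strict minimum at $0$. As $f$ has center $0$, the translations in Lemma A.1 tend to zero. Hence $\tilde w\to0$ in $L^1\cap L^2$. Moreover,

$$\int\tilde w=0,\qquad\int_{B_L}y\,\tilde w=0 .$$

The second identity combines the first-order condition for the center with the invariance of $\varphi$.

Fix $\delta\le1$, and let $m_\delta$ be the mass of $\tilde f$ at distance more than $\delta$ from $B_*$. By Lemma A.2, $\mathcal S\le C(\|w\|^2+m_\delta)$ and $\int\mu f\ge c\,m_\delta$. The kernel $V$ is positive definite, since its Fourier transform is a positive multiple of $2e^{-(1+s)|k|^2/2}-\alpha e^{-|k|^2}$. It follows that

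$$c\,m_\delta+\mathcal T(\tilde w)\le(\lambda_0+o(1))\|w\|^2 .$$

So $\tilde w/\|w\|$ has bounded $\mathcal T$, and its mass outside the $\delta$-neighborhood of $B_*$ is $O(\|w\|)=o(1)$. A subsequence converges in $L^1$, and hence in $L^2$. The limit $v$ lies in $H^1_0(B_*)$ and satisfies $\|v\|_2=1$, $\|\nabla v\|_2^2\le\lambda_0$, $\int v=0$ and $\int yv=0$. This contradicts (16). ∎

### A.3 The pair interaction

Any center of $\varphi$ is $o(\ell)$. By Lemma A.2 and the first-order condition, it equals the centroid, which is $0$.

Apply (5) to $f=\varphi\circ R$ with $R$ orthogonal. Since $\mathcal E(f)=-\rho_*$, we get $\|\varphi\circ R-\varphi\|_1\le C\alpha^{1.95}$. Let $\bar\varphi$ be the radial average of $\varphi$, and define

$$I(\gamma)=\langle\varphi,K*\varphi_\gamma\rangle,\qquad W(t)=(\bar\varphi*V*\bar\varphi)(rte_1),\qquad E(\gamma)=I(\gamma)-W(|\gamma0|).$$

By (14) and the bound on $J$,

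$$|E|+|DE|+|D^2E|\le C\alpha^{3.9}\qquad(|\gamma0|\ge0.99).\tag{17}$$

Let $-\omega=W(t_0)$ be the minimum of $W$ on $[0.99,1.01]$. Write $b_o$ for the length of bonds of type $o$, and $\kappa_o$ for their number at a site. There is only one type unless $d=3$. Keeping $\varphi$ fixed, put

$$\rho(b')=\sum_{z\in X_{b'}\setminus\{0\}}I(\gamma_z).$$

**Lemma A.3.** *We have $\omega=\alpha^{2+o(1)}$, $t_0=1+O(1/r)$, $\nabla\rho(b)=0$, and*

$$|W'(b_o)|\le C\alpha^{2.95},\qquad|b_o-t_0|\le\alpha^{0.94},\qquad W(b_o)=-\omega+O(\alpha^{3.89}).$$

*For $t\in[0.99,1.01]$,*

$$\min(W(t),-\omega/2)\ge W(b_o)+W'(b_o)(t-b_o)+c\,\omega(t-b_o)^2.\tag{18}$$

*Finally, $W(\sqrt{8/3}\,t_0)\le-\alpha^{3.7}$.*

*Proof.* Write $W(x/r)=A(x)-\beta B(x)$, following the two Gaussians in $V$. Each is convolved with a probability measure supported in $B_1$. So for $0.9r\le x\le2r$,

$$\begin{aligned}\log A&=-x^2/2+O(r),&(\log A)'&=-x+O(1),\\ \log B&=-x^2/4+O(r),&(\log B)'&=-x/2+O(1),\end{aligned}$$

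and both second logarithmic derivatives are $O(1)$. Thus $A/(\beta B)$ is decreasing, and it equals $1/2$ at some $x_0=r+O(1)$. Furthermore,

$$W(x_0/r+v/r^2)/A(x_0)\longrightarrow e^{-v}-2e^{-v/2}\quad\text{in }C^2_{\rm loc}.$$

The left side is positive for $v\le-C$, and at least $-2e^{-v/3}$ for $v\ge0$.

This proves the claims about $\omega$ and $t_0$. It also shows that $W''\ge c\omega r^4$ and $W<-\omega/2$ when $r^2|t-t_0|\le1/2$, while $W\ge-(1-c)\omega$ on the rest of $[0.99,1.01]$. The same estimates give $W(\sqrt{8/3}\,t_0)=-\alpha^{11/3+o(1)}$.

Non-neighbors in $X_{b'}$ are at distance at least $1.4$. By (14) and (17),

$$\rho(b')=\sum_o\kappa_oW(b'_o)+O(\alpha^{2.95})\quad\text{in }C^1 .$$

Since $b$ minimizes $\rho$, we get $r^2(b_o-t_0)=o(1)$. In particular $b$ is interior and $\nabla\rho(b)=0$. This bounds $W'(b_o)$, and convexity gives the other two estimates. Inequality (18) follows from convexity near $t_0$, and from the gap $c\omega$ elsewhere. ∎

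Since $\rho_*=\rho(b)$, Proposition 2 is proved.

## B Localization

We prove Proposition 3. In double integrals, $gg$ stands for $g(x)g(y)$.

**Peaks.** Call $y$ a *peak* if $g$ has more mass in $B(y,2)$ than in $B(y,50)\setminus B(y,2)$. Two peaks cannot be at a distance in $[4,48]$. So the peaks form clusters of diameter at most $4$, at mutual distance at least $48$.

Let $N_t$ be the set of points at distance at least $t$ from every peak, and put

$$\mathcal R=\iint_{1\le|x-y|\le60}gg .$$

If $y$ is not a peak, then $m(y)=\int_{B(y,1)}g$ satisfies

$$m(y)^2\le m(y)\int_{B(y,50)\setminus B(y,2)}g .$$

Integrating, the integral of $m^2$ over the non-peaks is at most $C\mathcal R$.

Cover $N_3$ with boundedly overlapping balls of radius $1/2$ centered in $N_3$. The mass of such a ball is at most $m(y)$ for each of its points $y$, and none of these points is a peak. Cauchy–Schwarz then gives

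$$\iint_{x,y\in N_3,\ |x-y|\le16}gg\le C\mathcal R.\tag{19}$$

**The partition.** Take a periodic partition $\sum\psi_q^2=1$ by nonnegative, uniformly Lipschitz functions. Choose their supports to have diameter at most $1$, with at most $C$ meeting any unit ball.

For each cluster, merge all the $\psi_q$ whose supports meet its $5$-neighborhood into one function $(\sum\psi_q^2)^{1/2}$. Leave the other $\psi_q$ unchanged. This gives the family $\chi_\nu$, and

$$\theta(x,y):=1-\sum_\nu\chi_\nu(x)\chi_\nu(y)=\tfrac12\sum_\nu(\chi_\nu(x)-\chi_\nu(y))^2\le C|x-y|^2 .$$

If $|x-y|<1$ and one of the two points is outside $N_4$, then a single $\chi_\nu$ equals $1$ at both. Together with (19), this gives $\mathcal O\le C\mathcal R$.

**The error.** Put $\mathcal R_\theta=\iint_{1\le|x-y|\le60}\theta\,gg$. The IMS identity reads

$$\mathcal E(g)=\sum_\nu\mathcal E(g_\nu)+\iint K\theta\,gg .$$

On $B_1$ we have $K\ge-J$, and $\int J|x|^2=2d\,\ell^{d+2}$. Using (4) and $g\ge0$,

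$$\mathcal E(g)\ge\sum_\nu\mathcal E(g_\nu)+c\mathcal R_\theta-C\ell^2\sum_\nu\|g_\nu1_{N_4}\|^2+\iint_{|x-y|>60}K\,gg.\tag{20}$$

Write $g_\nu=a_\nu\varphi_\nu+w_\nu$, where $\varphi_\nu$ is the chosen copy of $\varphi$ at $x_\nu$. If $\operatorname{supp}\varphi_\nu$ misses $N_4$, then $\|g_\nu1_{N_4}\|\le\|w_\nu\|$. Otherwise that support lies in $N_3$, and

$$\|g_\nu\|\le\|w_\nu\|+Ca_\nu,\qquad a_\nu\le\|w_\nu\|_1+\int_{N_3}g_\nu .$$

By (19), $\sum\|g_\nu1_{N_4}\|^2\le C(\sum\mathcal S_\nu+\mathcal R)$.

Finally, of two points at distance at least $1$, one is at distance at least $1/2$ from $x_\nu$. Hence

$$\mathcal R=\mathcal R_\theta+\sum_\nu\iint_{1\le|x-y|\le60}g_\nu g_\nu\le\mathcal R_\theta+2\sum_\nu\mathcal S_\nu .$$

So the negative term in (20) and the quantity $\alpha\mathcal O$ both have magnitude at most $C(\ell^2+\alpha)(\mathcal R_\theta+\sum\mathcal S_\nu)$. This proves (7). ∎

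## C Crystalline order

This appendix proves Proposition 4.

### C.1 Perfect packings

Call a nonempty $1$-separated set *perfect* if each of its points has $\kappa$ others at distance $1$. We use three known facts.

- At most $\kappa$ unit vectors in $\mathbb R^d$ can have pairwise angles of at least $60^\circ$ [18, 20].
- For $d=2,4,8$, any $\kappa$ such vectors form a copy of the root system $A_2$, $D_4$ or $E_8$. This is elementary for $d=2$; see [18] for $d=4$ and [19] for $d=8$.
- For $d=3$, every perfect set is a close-packed stacking of hexagonal layers [17].

For $d\ne3$, it follows that a perfect set is a copy of the root lattice. Indeed, if $x$ and $x+v$ are neighbors, their root systems share all roots not orthogonal to $v$. These roots span $\mathbb R^d$. Any other root $y$ therefore has inner product $-1/2$ with one of them, say $t$, and $y=(y+t)-t$ is a difference of two of them. So the two root systems coincide, and the set contains a translate of the lattice. The covering radius is below $1$, so the set contains nothing else.

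In a stacking, each site has $12$ others at distance $1$, has $6$ at distance $\sqrt2$, and has at most $2$ at distance $\sqrt{8/3}$. All the rest are at distance at least $\sqrt3$. The third count equals $2$ exactly when the site's layer is aligned with the layers two above and two below it, as in HCP.

Every perfect set is the vertex set of a face-to-face tiling by regular simplices and, for $d\ge3$, regular cross-polytopes [20]. The edge framework of each tile is infinitesimally rigid. For a cross-polytope this reduces to the classical rigidity of the octahedron, since any two vertices lie in a regular octahedron.

### C.2 Rigidity

Let $Y=\{y_i\}$ be $(1-\eta)$-separated. A *bond* $i\sim j$ is a pair of distinct sites with $d_{ij}\le1+\eta$. A site is *full* if it has $\kappa$ bonds.

For $d=3$, a bond has type 1 if some common neighbor of its ends is bonded to two other common neighbors. Otherwise it has type 2. In HCP these are the bonds within and between layers, respectively. Define

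$$\delta_e=|e|-b_{\operatorname{type}(e)},\qquad q_i=\sum_{e\ni i}\delta_e^2+1[i\text{ is not full}].$$

Let $\zeta_i=1$ if $d=3$ and fewer than two sites have $d_{ij}\in[1.6,1.7]$. Otherwise let $\zeta_i=0$. Set

$$D_i=a_i^2q_i+\sum_{j\sim i}(a_i-a_j)^2,\qquad\mathcal D=\sum_iD_i,\qquad\mathcal F=\sum_ia_i^2\zeta_i .$$

At a full site, let the *frame* $\gamma_i$ be an isometry with $\gamma_i0=y_i$ that best fits the neighbor shell of $0\in X$ to that of $y_i$, in least squares. When the fit is close, $\gamma_i$ is unique modulo $\Gamma_0$ and depends smoothly on the positions. At other sites let $\gamma_i$ be the translation by $y_i$.

Two sets *agree within $\epsilon$* on a ball if each point of either set in that ball is within $\epsilon$ of the other set.

**Lemma C.1.** *There are $\eta\in(0,10^{-3})$, $L_0$ and $\epsilon_1>0$, depending only on $d$, such that the following hold.*

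*(a) Every site has at most $\kappa$ bonds. If $i$ is full and $|y-y_i|>1+\eta$, then some neighbor of $i$ is closer to $y$ by at least $c$.*

*(b) Suppose all sites within $L_0$ of $y_i$ are full. Then on $B(y_i,20)$, the set $Y$ agrees with a perfect set dilated by $t_0$, within $C\max\big||e|-t_0\big|$. The maximum is over the bonds at those sites.*

*(c) Put $\Delta_i(n)^2=\sum_{d_{ij}\le2n+2L_0}(q_j+\zeta_j)$. Suppose $n\ge20$ and $\Delta_i(n)\le\epsilon_1n^{-3}$. Then $Y$ agrees with $\gamma_iX$ on $B(y_i,n+2)$ within $Cn^2\Delta_i(n)$, with matching bonds and types. For $y_j$ in this ball, $\gamma_i^{-1}\gamma_j$ is within $Cn^2\Delta_i(n)$ of an element of $\Gamma$.*

*Proof.* (a) Let $\eta\to0$ and use compactness. The kissing bound limits the number of bonds. It also shows that, at a full site, every direction is within $60^\circ-c$ of a bond. The law of cosines gives the second claim.

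(b) As $\eta\to0$ and $L_0\to\infty$, every local limit of such sets is perfect. So for any fixed small $\epsilon_0$, we can choose $\eta$ and $L_0\ge40$ so that $Y$ agrees with a perfect set on $B(y_i,30)$ within $\epsilon_0$. By fullness, the bonds correspond to the edges of its tiling.

Let $\Delta$ be the largest error in these edge lengths. By infinitesimal rigidity and the inverse function theorem, each deformed tile is within $C\Delta$ of a congruent copy of the reference tile. The isometries for two tiles that share a facet differ by $C\Delta$. Chaining a bounded number of tiles proves (b).

(c) Let $\Delta=\Delta_i(n)$. Since $\Delta<1$, all sites in its defining sum are full and have $\zeta=0$. Near any site $j$ with $d_{ij}\le2n+4$, the perfect set found in (b) therefore has the structure of $X$. Repeat the tile argument with reference lengths $b_o$. It shows that $Y$ agrees with a copy of $X$ on $B(y_j,20)$ within $C\Delta$. By the least-squares choice, we may take this copy to be $\gamma_jX$.

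For neighboring sites $j,k$, the two copies nearly coincide around $y_k$. Since $\Gamma_0$ is the full symmetry group of the shell, $\gamma_j^{-1}\gamma_k$ is within $C\Delta$ of $\Gamma$.

By (a), we can walk from $y_i$ toward any point of $B(y_i,n+2)$ in $O(n)$ steps, staying in $B(y_i,2n+4)$. The walk accumulates a rotation error $Cn\Delta$ and a translation error $Cn^2\Delta$. This proves (c) once $\epsilon_1$ is small compared with $\eta$. ∎

If $\mathcal D=\mathcal F=0$, then (c) applies for every $n$ with no error, and all weights are equal. This proves the last claim of Proposition 4.

**Proof of (10).** Suppose $a_i\ge a_j$, and walk from $i$ toward $j$ using (a). Within $Cd_{ij}$ steps we reach either $j$ or a site $k$ that is not full, where $a_k^2\le D_k$. In both cases Cauchy–Schwarz gives

$$(a_i-a_j)^2\le Cd_{ij}\sum_{d_{ik}\le2d_{ij}}D_k .$$

Summing with the exponential weights proves (10). ∎

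Define $\bar q_i=\sum_je^{-d_{ij}/4}q_j$, and define $\bar\zeta_i$ likewise. Since $a_i^2\le2a_j^2+2(a_i-a_j)^2$, inequality (10) implies

$$\sum_ia_i^2\bar q_i\le C\mathcal D,\qquad\sum_ia_i^2\bar\zeta_i\le C(\mathcal D+\mathcal F).\tag{21}$$

Let $n_i$ be the supremum of the integers $n\ge20$ with $\Delta_i(n)\le\epsilon_1n^{-3}$, and let $n_i=0$ if there are none. Then

$$\Delta_i(n)^2\le Ce^{n/2}\bar q_i\quad(20\le n\le n_i),\qquad e^{-n_i}\le C(\bar q_i+\bar\zeta_i).\tag{22}$$

The second bound uses the first $n$ at which the condition fails.

**Proof of (9).** In $v_i$, replace each $a_j$ by $a_i$. Compare the sites within distance $n_i$ with those of $\gamma_iX$, using Lemma C.1(c) at the scale of each site's distance. Bound the remaining terms separately. By (14) and (22),

$$\sup_{B(ry_i,20)}|v_i|\le C\alpha^{1.95}\Big(\sum_je^{-d_{ij}}|a_i-a_j|+a_i\sqrt{\bar q_i}+a_ie^{-n_i}\Big).$$

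Now square, sum, and use (10), (21) and (22). ∎

### C.3 Proof of (8)

**Step 1: separating the weights.** For distinct sites that are not bonded, put $I_{ij}=I(\gamma_i^{-1}\gamma_j)$. This is negative by (4). For bonds put

$$I_{ij}=\min(W(d_{ij}),-\omega/2)+E(\gamma_i^{-1}\gamma_j)\le-\omega/3 .$$

In both cases $I_{ij}$ is symmetric and is at most $\langle\varphi_i,K*\varphi_j\rangle$. With $\rho_i=\sum_{j\ne i}I_{ij}$, the left side of (8) is therefore at least

$$\sum_ia_i^2\rho_i+\frac\omega6\sum_i\sum_{j\sim i}(a_i-a_j)^2 .\tag{23}$$

**Step 2: expanding in bond lengths.** Consider small displacements of the sites of $X\cap B_n$, with frames fitted as above. For $n>20$, let $P_n$ be the sum of the interactions $I$ between site $0$ and the sites $z$ with $n-11<|z|\le n-10$. Let $P_{20}$ be the sum over $0<|z|\le10$, with $E$ in place of $I$ for the neighbors of $0$.

These functions are smooth and invariant under rigid motions. By (14) and (17), their first two derivatives are at most $C\alpha^{2.95}e^{-8n}$.

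We now linearize the tile argument. On $B_{n-5}$, every displacement differs from an infinitesimal rigid motion by at most $Cn^2$ times its largest linearized bond strain in $B_n$. By duality, $dP_n$ is a linear combination of the linearized strains, with coefficients $c_{n,e}$ satisfying

$$\sum_e|c_{n,e}|\le C\alpha^{2.95}e^{-7n}.\tag{24}$$

Averaging makes these coefficients $\Gamma_0$-invariant. Add $W'(b_o)$ to $c_{20,e}$ for each bond $e$ of type $o$ at the origin. This preserves (24).

Varying $b$ applies a positive symmetric linear map to $X$ that commutes with $\Gamma_0$. Such a map leaves the fitted orientations unchanged. So Lemma A.3 gives

$$\sum_n\sum_{e\text{ of type }o}c_{n,e}=\frac{\partial\rho}{\partial b_o}(b)=0 .\tag{25}$$

For $n_i\ge20$, let $e^i$ be the bond of $Y$ matched with $\gamma_ie$, and put

$$\Lambda_i=\sum_{20\le n\le n_i}\sum_ec_{n,e}\,\delta_{e^i}.$$

Put $\Lambda_i=0$ if $n_i=0$.

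**Step 3: a bound at every site.** We claim that

$$\rho_i-\rho_*\ge c\,\omega q_i+\alpha^{3.7}\zeta_i+\Lambda_i-C\alpha^{2+\eta}\bar q_i-C\alpha^{3.8}\bar\zeta_i .\tag{26}$$

Fix a small constant $\epsilon_2>0$ and consider three cases.

*Case 1: $n_i\ge20$.* Here $\zeta_i=0$. Apply (18) to the bonds at $i$, and Taylor's formula to each $P_n$ with $n\le n_i$. The displacements are at most $Cn^2\Delta_i(n)$. By (22), the quadratic errors total at most $C\alpha^{2.95}\bar q_i$, including those from replacing linearized strains with $\delta_e$.

The pairs not counted, in either $Y$ or $X$, are at distance at least $n_i-11\ge9$. They contribute at most $C\alpha^{3.9}e^{-n_i}$. Now (22) gives (26).

*Case 2: $n_i=0$ and $\bar q_i\ge\epsilon_2$.* The bound $\varepsilon(t)$ shows that non-bonds contribute at least $-C\alpha^{2+\eta}$. By (18), each bond contributes at least $-\omega+c\omega\delta_e^2-C\alpha^{2.95}$. There are at most $\kappa$ bonds, and $\rho_*=-\kappa\omega+O(\alpha^{2.95})$. Thus

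$$\rho_i-\rho_*\ge c\,\omega q_i-C\alpha^{2+\eta},$$

which implies (26).

*Case 3: $n_i=0$ and $\bar q_i<\epsilon_2$.* For small $\epsilon_2$, the condition at $n=20$ can fail only because of a nearby site with $\zeta_j=1$. So $d=3$ and $\bar\zeta_i\ge c$.

By Lemma C.1(b), $Y$ agrees near $y_i$ with a stacking of bond length $t_0$, within $C(\sqrt{\bar q_i}+\alpha^{0.94})\le10^{-3}$. Count its first three shells, and use (14) for the rest. This gives

$$\begin{aligned}\rho_i\ge{}&-12\omega+c\,\omega q_i+6W(\sqrt2\,t_0)+(2-\zeta_i)W(\sqrt{8/3}\,t_0)\\&-C\alpha^{2.95}\sqrt{\bar q_i}-C\alpha^{3.89}.\end{aligned}$$

The same count in $X$ gives

$$\rho_*=-12\omega+6W(\sqrt2\,t_0)+2W(\sqrt{8/3}\,t_0)+O(\alpha^{3.89}).$$

Subtract, and use $W(\sqrt{8/3}\,t_0)\le-\alpha^{3.7}$ together with $\alpha^{2.95}\sqrt{\bar q_i}\le\alpha^{2.1}\bar q_i+\alpha^{3.8}$. This proves (26).

**Step 4: cancelling the linear terms.** Fix a bond $e'$ of $Y$, of type $o$, with an endpoint $j$. Let $C_n(e')$ be the sum of $c_{n,e}$ over the pairs $(i,e)$ with $n_i\ge n$ and $e^i=e'$.

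Suppose $n_j\ge3n$. Every site $i$ with $d_{ij}\le n+1$ has $\Delta_i(n)\le\Delta_j(3n)$, so $n_i\ge n$. By Lemma C.1(c), its matching differs from that of $j$ by an element of $\Gamma$. So $C_n(e')$ has the same value as in the exact crystal. Transitivity and double counting give that value:

$$C_n(e')=\frac2{\kappa_o}\sum_{e\text{ of type }o}c_{n,e}.$$

Using (25), and using (24) for the terms with $n>n_j/3$, we conclude that

$$\Big|\sum_nC_n(e')\Big|\le C\alpha^{2.95}e^{-n_j}.$$

Now regroup $\sum_ia_i^2\Lambda_i$ by bonds $e'$, and replace $a_i^2$ by $a_j^2$. Since

$$|a_i^2-a_j^2|\,|\delta_{e'}|\le a_j^2q_j+2(a_i-a_j)^2,$$

the replacement costs at most $C\alpha^{2.95}\mathcal D$, by (10) and (24). What remains has magnitude at most

$$C\alpha^{2.95}\sum_ja_j^2\sqrt{q_j}\,e^{-n_j}\le C\sum_ja_j^2\big(\alpha^{2.1}q_j+\alpha^{3.8}e^{-n_j}\big).$$

By (21) and (22),

$$\Big|\sum_ia_i^2\Lambda_i\Big|\le C\alpha^{2.1}\mathcal D+C\alpha^{3.8}\mathcal F.\tag{27}$$

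**Step 5: summing.** Insert (26) in (23), and use (21) and (27). The left side of (8) is at least

$$\rho_*\sum_ia_i^2+(c\,\omega-C\alpha^{2+\eta})\,\mathcal D+(\alpha^{3.7}-C\alpha^{3.8})\,\mathcal F .$$

Since $\omega=\alpha^{2+o(1)}$ and $\eta$ is fixed, this proves (8) and completes Proposition 4. ∎
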